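\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\zprox}{\operatorname{zprox}}
\newcommand{\diam}{\operatorname{diam}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An elementary proof of convergence of the zeroth-order proximal point algorithm at fixed temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

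\maketitle

\begin{abstract}
The Zeroth-Order Proximal Point Algorithm (ZOPPA) repeatedly replaces a point by a Gibbs-weighted average of its Gaussian perturbations. Naldi, Labarri\`ere, Molinari and Villa proved that, at fixed temperature and without convexity, its trajectory has finite length and converges to a stationary point of the soft Moreau envelope. Their argument combines results on Bayesian denoisers and exponential families with an abstract convergence theorem and the {\L}ojasiewicz gradient inequality. We prove the same theorem without quoting any of these results. One application of Jensen's inequality gives both descent and the proximal representation of the method. The gradient inequality, which is the deep ingredient and is usually derived from subanalytic geometry or resolution of singularities, is obtained by a short induction on the dimension. Beyond basic analysis and algebra, we use only the Weierstrass preparation theorem.
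\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be a function that can be evaluated but whose derivatives are not accessible, and consider
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\R^d} f(x).
\end{equation}
Osher, Heaton and Wu Fung \cite{osher} proposed a substitute for the proximal operator that is suited to this situation. For a stepsize $\lambda>0$ and a temperature $\delta>0$, the Zeroth-Order Proximal Operator (ZOPO) is
\begin{equation}\label{eq:zprox}
\zprox^\delta_{\lambda,f}(x)=
\frac{\E_{y\sim\mathcal N(x,\lambda\delta I)}\big[y\,e^{-f(y)/\delta}\big]}
{\E_{y\sim\mathcal N(x,\lambda\delta I)}\big[e^{-f(y)/\delta}\big]},
\end{equation}
and ZOPPA is its fixed-point iteration.

\paragraph{The fixed-temperature regime.}
The main theorem of Naldi, Labarri\`ere, Molinari and Villa \cite[Theorem~2]{naldi} says that ZOPPA converges, with finite length, when $\delta$ is held fixed. They first identify ZOPO with the proximal operator of an auxiliary function \cite[Theorem~1]{naldi}. They then transfer descent from that function to an analytic envelope of $f$, and apply the convergence theorem of \cite{abs}.

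A more direct route to descent is known from the literature on Gaussian mean shift, which is the iteration of \eqref{eq:zprox} with a finite sum of point masses in place of $e^{-f(y)/\delta}dy$. There, Yamasaki and Tanaka \cite{yt1,yt2} obtain convergence from a majorization argument and analyticity. Both routes leave the main difficulty to a citation. Descent only makes the steps square summable, and to make them summable one quotes the {\L}ojasiewicz gradient inequality \cite{loj}, whose standard proofs require a substantial theory of their own. Our aim is a short proof that includes this step.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Descent and proximal representation from one inequality.}
We show that the Jensen bound familiar from mean shift gives descent and, read in a second way, the proximal representation of \cite{naldi}. The convergence proof does not need the auxiliary function.
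\item \textbf{A short proof of the gradient inequality.}
Near an iterate, we construct a very small holomorphic disc on which the gap to the limiting value changes by a fixed factor. Cauchy's estimate then bounds the gradient from below. The disc is built one coordinate at a time by an explicit formula. This is the main new argument.
\end{itemize}

Section~\ref{sec:setting} fixes the setting and states the proximal representation. Section~\ref{sec:main} derives convergence from two lemmas and compares the proof with earlier ones. Appendix~\ref{app:prelim} contains background and further credits, and Appendix~\ref{app:proofs} contains all remaining proofs.

\section{Problem setting and algorithm}\label{sec:setting}

We study \eqref{eq:P} under a single hypothesis.

\begin{assumption}\label{ass}
The parameters $\lambda,\delta>0$ are fixed, $f:\R^d\to\R$ is measurable, and $e^{-f/\delta}\in L^1(\R^d)$.
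\end{assumption}

In \cite{naldi}, $f$ is also required to be continuous and to have a minimizer. Neither property is needed below.

\begin{algorithm}[H]
\caption{ZOPPA}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0\in\R^d$, $\lambda>0$, $\delta>0$
\FOR{$k=0,1,\dots$}
\STATE $x^{k+1}=\zprox^\delta_{\lambda,f}(x^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{soft Moreau envelope} of $f$ is
\[
f^{\lambda,\delta}(x)=-\delta\log\E_{y\sim\mathcal N(x,\lambda\delta I)}\big[e^{-f(y)/\delta}\big].
\]
Since the parameters never change, we write $F=f^{\lambda,\delta}$ and $T=\zprox^\delta_{\lambda,f}$.

\begin{lemma}[Properties of the envelope]\label{lem:envelope}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(i)] $F$ is real analytic and coercive, and $T(x)=x-\lambda\nabla F(x)$ for all $x$;
\item[(ii)] for all $x,z\in\R^d$, with equality only if $z=x$,
\begin{equation}\label{eq:jensen}
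F(z)-\frac{\|z-T(x)\|^2}{2\lambda}\;\le\; F(x)-\frac{\|x-T(x)\|^2}{2\lambda}.
\end{equation}
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:envelope} for the proof. With $z$ fixed and $x$ varying, \eqref{eq:jensen} is the minimization that defines a proximal operator. This gives \cite[Theorem~1]{naldi}.

\begin{theorem}\label{thm:prox}
Under Assumption~\ref{ass}, the map $T:\R^d\to\R^d$ is $C^\infty$ and bijective, and $T=\prox_{\lambda\delta H}$ for
\[
H(w)=\frac1\delta F\big(T^{-1}(w)\big)-\frac{1}{2\lambda\delta}\big\|T^{-1}(w)-w\big\|^2 .
\]
Thus Algorithm~\ref{alg} is a proximal point method for $H$.
\end{theorem}

The proof is in Appendix~\ref{app:prox}. Nothing else in this paper depends on it.

\section{Main results}\label{sec:main}

\subsection{Convergence of ZOPPA}

The following is \cite[Theorem~2]{naldi}, under our slightly weaker hypothesis.

\begin{theorem}\label{thm:main}
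Under Assumption~\ref{ass}, for every $x^0\in\R^d$ the iterates of Algorithm~\ref{alg} satisfy
\[
\sum_{k\ge0}\|\nabla f^{\lambda,\delta}(x^k)\|=\frac1\lambda\sum_{k\ge0}\|x^{k+1}-x^k\|<+\infty .
\]
In particular $\nabla f^{\lambda,\delta}(x^k)\to0$, and $x^k$ converges to a point $x^\star$ with $\zprox^\delta_{\lambda,f}(x^\star)=x^\star$ and $\nabla f^{\lambda,\delta}(x^\star)=0$.
\end{theorem}

We use the gradient inequality in a sequential form, proved in full in Appendix~\ref{app:gradient}.

\begin{lemma}[Gradient inequality]\label{lem:gradient}
Let $h:\R^d\to\R$ be real analytic, and let $(x^k)$ be a bounded sequence with $h(x^k)>0$ and $h(x^k)\to0$. Then there is $\theta\in(0,1)$ such that $\|\nabla h(x^k)\|\ge h(x^k)^\theta$ for all large $k$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Put $g_k=\|\nabla F(x^k)\|$, which equals $\|x^{k+1}-x^k\|/\lambda$ by Lemma~\ref{lem:envelope}(i).

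\medskip\noindent\textbf{Step 1 - Descent.}
Taking $x=x^k$ and $z=x^{k+1}$ in \eqref{eq:jensen} gives
\begin{equation}\label{eq:descent}\tag{Descent}
\frac\lambda2\,g_k^2\le F(x^k)-F(x^{k+1}).
\end{equation}
As $F$ is continuous and coercive, $(x^k)$ is bounded and $F(x^k)$ decreases to a finite limit $\ell$. Let $r_k=F(x^k)-\ell$. If some $r_k$ is zero, then $g_k=0$ and the sequence is constant from that index on. We may therefore assume $r_k>0$ for all $k$.

\medskip\noindent\textbf{Step 2 - Finite length and limit.}
By \eqref{eq:descent} and Lemma~\ref{lem:gradient} with $h=F-\ell$, for all large $k$,
\[
\frac\lambda2\,g_k\le\frac{r_k-r_{k+1}}{r_k^{\theta}}\le\int_{r_{k+1}}^{r_k}\frac{dr}{r^{\theta}} .
\]
These integrals have a finite sum because $\theta<1$. Hence $\sum_k g_k<+\infty$, and $(x^k)$ is a Cauchy sequence. Its limit satisfies $\nabla F(x^\star)=0$ by continuity, that is, $T(x^\star)=x^\star$. \qed

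\begin{remark}
The proof of Theorem~\ref{thm:main} does not use the equality case of \eqref{eq:jensen}, and it applies to any nonzero finite positive measure in place of $e^{-f(y)/\delta}dy$. In particular, $f$ may take the value $+\infty$, provided that $0<\int e^{-f/\delta}<+\infty$.
\end{remark}

\subsection{Discussion of the proof}

Table~\ref{tab} lists the results quoted in \cite{naldi} and what replaces each of them. If the gradient inequality is granted, as it is in \cite{naldi,yt1,yt2}, the proof of Theorem~\ref{thm:main} consists of Lemma~\ref{lem:envelope} and the two steps above. That part is a streamlined version of known arguments. What distinguishes our proof from the mean shift route is the last row of the table.

\begin{table}[H]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Step} & \textbf{In \cite{naldi}} & \textbf{Here}\\
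\midrule
Proximal representation & Theorems on denoisers \cite{grib,gm} & Rearranging \eqref{eq:jensen}\\
Surjectivity & Exponential families \cite{wj} & One maximization\\
Descent & Transferred from $H$ to $F$ & \eqref{eq:jensen} at $z=T(x)$\\
Finite length & Abstract convergence theorem \cite{abs} & One telescoping sum\\
Gradient inequality & {\L}ojasiewicz's theorem & Induction on $d$ (Appendix~\ref{app:gradient})\\
\bottomrule
\end{tabular}
\end{table}

The idea behind Lemma~\ref{lem:gradient} can be seen for $h(z)=z^m$ in one variable. If $h(p)=r$, then along the disc $\gamma(s)=pe^{s/m}$, $|s|<1$, we have $h(\gamma(s))=re^s$. The disc has diameter $O(r^{1/m})$, so $|h'(p)|$ is at least a constant times $r^{1-1/m}$. In several variables, Weierstrass preparation turns $h$ into a polynomial in the last coordinate. Given a disc for the other coordinates, we let the last one follow the \emph{nearest root} of that polynomial, and we rescale its distance to this root exponentially. Choosing the nearest root prevents cancellation in all the other factors. Since only one sequence of points has to be treated, there is no need to decompose a neighborhood or to describe the zero set of $h$.

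\section{Conclusion}

Convergence of ZOPPA at fixed temperature follows from Jensen's inequality, an induction based on Weierstrass preparation, and a telescoping sum. The induction does not involve the algorithm, so it can also be used for other descent methods with analytic objectives. As in \cite{naldi}, the exponent $\theta$ is not made explicit. We have not revisited the other results of that paper, which concern stationarity for $f$ itself, convexity and the sampled method.

\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{Notation.}
We write $\prox_{\tau H}(z)=\argmin_w\{H(w)+\|w-z\|^2/(2\tau)\}$, and $\D$ for the open unit disc of $\C$. For $x\in\R^d$, let
\[
Z(x)=\int_{\R^d} e^{-\frac{f(y)}\delta-\frac{\|x-y\|^2}{2\lambda\delta}}\,dy,
\qquad
d\mu_x(y)=\frac1{Z(x)}\,e^{-\frac{f(y)}\delta-\frac{\|x-y\|^2}{2\lambda\delta}}\,dy .
\]
Then $F=-\delta\log Z+\text{const}$, and $T(x)$ is the mean of the probability measure $\mu_x$. A \emph{germ} is a holomorphic function defined near the origin. It is \emph{nonzero} if it does not vanish identically near the origin.

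\subsection{Weierstrass preparation}

We use the following textbook statement, which has a short proof by the residue theorem \cite[Chapter~0, \S1]{gh}.

\begin{quote}\itshape
Let $h(x',z)$ be a germ on $\C^{d-1}\times\C$ such that the germ $h(0,\cdot)$ is nonzero. Then $h=u_hW_h$ near the origin, where $u_h$ is a germ with $u_h(0)\ne0$, and $W_h$ is a monic polynomial in $z$ whose lower coefficients are germs in $x'$ vanishing at $0$.
\end{quote}
When $h(0)\neq0$, one takes $W_h=1$.

\subsection{Other known results}

The identity $T=\mathrm{Id}-\lambda\nabla F$ is Tweedie's formula \cite{efron}. Inequality \eqref{eq:jensen} is the expectation--maximization bound \cite{dlr}, whose link with Gaussian mean shift is developed in \cite{cp}. The proximal representation of posterior means is due to Gribonval \cite{grib}. Treatments by convex duality appear in \cite{gn,pp,hurault}, and Appendix~\ref{app:prox} is a direct version of that reasoning. The telescoping sum in Step~2 goes back to {\L}ojasiewicz, and to \cite{ama} in discrete time. Using one exponent for the whole tail of a bounded sequence is an idea found in \cite{ab}.

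The gradient inequality is due to {\L}ojasiewicz \cite{loj}. Its standard proofs use semianalytic or subanalytic sets \cite{loj,bm,valette}, or resolution of singularities \cite{feehan}. Elementary arguments are presented in \cite{denk} for isolated complex critical points, and in \cite[Appendix~A]{yosh} for at most three variables.

Our proof borrows three classical devices. Induction through the discriminant is Jung's method. Centering at a nearest root is used in the preparation theorems of Parusi\'nski \cite{par} and Lion and Rolin \cite{lr}, and in the complex cells of Binyamini and Novikov \cite{bn}, which are the closest precedent for our discs. Lemma~\ref{lem:closure}(ii) is a Newton polygon argument. We are not aware of an earlier proof that combines these devices along a single sequence of discs.

\section{Main convergence results: proofs for Sections~\ref{sec:setting} and~\ref{sec:main}}\label{app:proofs}

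\subsection{The soft Moreau envelope: proof of Lemma~\ref{lem:envelope}}\label{app:envelope}

(i) For $x\in\C^d$, replace $\|x-y\|^2$ by $\sum_j(x_j-y_j)^2$ in the definition of $Z$. The integrand is holomorphic in $x$, with modulus at most $e^{\|\operatorname{Im}x\|^2/(2\lambda\delta)}e^{-f(y)/\delta}$. So $Z$ is entire and can be differentiated under the integral sign. On $\R^d$ we have $Z>0$ and $\nabla Z(x)=Z(x)(T(x)-x)/(\lambda\delta)$. By dominated convergence, $Z(x)\to0$ as $\|x\|\to\infty$ in $\R^d$. The three claims follow.

(ii) By the definition of $\mu_x$,
\begin{equation}\label{eq:ratio}
\exp\Big(\frac{F(x)-F(z)}\delta\Big)=\frac{Z(z)}{Z(x)}
=\int\exp\Big(\frac{\|x-y\|^2-\|z-y\|^2}{2\lambda\delta}\Big)\,d\mu_x(y).
\end{equation}
The exponent is affine in $y$. By Jensen's inequality, the integral is at least the value of the integrand at $y=T(x)$, which gives \eqref{eq:jensen}. If $z\ne x$, the exponent is not $\mu_x$-almost everywhere constant, so the inequality is strict. \qed

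\subsection{ZOPO as a proximal operator: proof of Theorem~\ref{thm:prox}}\label{app:prox}

Smoothness follows from Lemma~\ref{lem:envelope}(i). For $w\in\R^d$, put $G_w(z)=F(z)-\|z-w\|^2/(2\lambda)$. By Lemma~\ref{lem:envelope}(ii), $x$ is the unique maximizer of $G_{T(x)}$. Hence $T$ is injective.

For surjectivity, fix $w$. Let $\eta>0$ be the least $\mu_w$-measure of the $2^d$ sets $\{y:\varepsilon_j(y_j-w_j)\ge1\text{ for all }j\}$, where $\varepsilon\in\{\pm1\}^d$. Use \eqref{eq:ratio} with $x=w$, and keep only a set whose signs match those of $z-w$:
\[
\exp\Big(\frac{F(w)-G_w(z)}\delta\Big)=\int e^{\langle z-w,\,y-w\rangle/(\lambda\delta)}\,d\mu_w(y)\ge \eta\,e^{\|z-w\|/(\lambda\delta)} .
\]
So $G_w$ tends to $-\infty$ at infinity and has a maximizer $x$. There, $0=\lambda\nabla G_w(x)=w-T(x)$.

Finally, substituting $x=T^{-1}(w)$ in \eqref{eq:jensen} gives
\[
\frac1\delta F(z)\le H(w)+\frac{\|w-z\|^2}{2\lambda\delta}\qquad\text{for all }w,z\in\R^d,
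\]
with equality exactly when $w=T(z)$. Thus $T(z)$ is the unique minimizer of the right-hand side. \qed

\subsection{The gradient inequality: proof of Lemma~\ref{lem:gradient}}\label{app:gradient}

Fix a sequence $t=t_n\in(0,1)$ tending to $0$. In this subsection, points and functions on $\D$ depend on $n$, and we omit that index. Germs and the exponents $c,v,w,\kappa$ do not depend on $n$. Assertions are made for large $n$. The symbols $O$ and $o$ refer to $n\to\infty$ and are uniform in $s\in\D$.

\begin{definition}
A sequence of complex numbers $z$ has \emph{order} $v\in\R$ if $|z|=t^{v+o(1)}$. A sequence of holomorphic functions $b:\D\to\C$ is \emph{homogeneous} if $b(0)$ has an order $v$ and, for this same $v$,
\[
b(s)=(1+o(1))\,e^{vs}\,b(0).
\]
\end{definition}

The model is $b(s)=t^ve^{vs}$. Homogeneous sequences have no zeros, and their products are homogeneous. A sequence converging uniformly to a nonzero constant is homogeneous, with $v=0$.

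\begin{lemma}[Sums and roots]\label{lem:closure}
Let $b:\D\to\C$ be a sequence of holomorphic functions with $b(0)\ne0$.
\begin{enumerate}
\item[(i)] If $b=b_1+b_2$, with $b_1,b_2$ homogeneous and $|b_1(0)|\le|b(0)|$, then $b$ is homogeneous.
\item[(ii)] If $\sum_{k\in J}q_kb^k=0$, where $J$ is a fixed finite nonempty set of nonnegative integers and each $q_k$ is homogeneous, then $b$ is homogeneous along a subsequence.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $g$ is homogeneous, that $M>0$ has order $\kappa$, and that $g(0)=O(M)$. Then
\begin{equation}\label{eq:scale}
g(s)=e^{\kappa s}g(0)+o(M).
\end{equation}
Indeed, the order of $g(0)$ is at least $\kappa$. If it equals $\kappa$, then \eqref{eq:scale} follows from the definition. If it is larger, then $g(s)$ and $g(0)$ are both $o(M)$.

(i) The number $M=|b(0)|$ is within a factor $2$ of $\max\{|b_1(0)|,|b_2(0)|\}$, so it has an order. Apply \eqref{eq:scale} to $b_1$ and $b_2$, and add.

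(ii) Let $M=\max_k|q_k(0)b(0)^k|$. Along a subsequence, $q_k(0)b(0)^k/M\to\alpha_k$ for each $k\in J$. Since $\max_k|\alpha_k|=1$ and $\sum_k\alpha_k=0$, at least two of the $\alpha_k$ are nonzero. Comparing the two corresponding terms shows that $b(0)$ has an order $v$. Hence $M$ also has an order $\kappa$.

Write $b(s)=b(0)e^{vs}B(s)$. Apply \eqref{eq:scale} to each homogeneous sequence $q_k(s)(b(0)e^{vs})^k$, and divide the equation for $b$ by $Me^{\kappa s}$. This gives
\[
\sum_{k\in J}(\alpha_k+o(1))\,B(s)^k=0 .
\]
For every small $\varepsilon>0$, the nonzero polynomial $\sum_k\alpha_k\zeta^k$ has no zero on the circle $|\zeta-1|=\varepsilon$. For large $n$, the connected set $B(\D)$ therefore misses this circle. It contains $B(0)=1$, so it lies inside the circle. Thus $B\to1$ uniformly.
\end{proof}

\begin{proposition}[Small discs]\label{prop:discs}
Let $\mathcal H$ be a finite family of nonzero germs on $\C^d$, and let $p\to0$ in $\C^d$. Along a subsequence, there are a constant $c>0$ and holomorphic maps $\gamma:\D\to\C^d$ such that
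\[
\gamma(0)=p+O(t),\qquad \diam\gamma(\D)=O(t^c),\qquad h\circ\gamma\ \text{ is homogeneous for all }h\in\mathcal H .
\]
\end{proposition}

\begin{proof}
We argue by induction on $d$. For $d=0$ the germs are nonzero constants and there is nothing to prove.

Let $d\ge1$. After a linear change of coordinates, no $h\in\mathcal H$ vanishes identically on the last axis. Write the coordinates as $(x',z)$ and $p=(p',p_d)$, and add the germ $z$ to $\mathcal H$. Weierstrass preparation gives $h=u_hW_h$. If $\gamma$ has the first two required properties, then $u_h\circ\gamma\to u_h(0)\neq0$ uniformly. So it suffices to treat the polynomials $W_h$. Let $W$ be their product and $m\ge1$ its degree in $z$.

\medskip\noindent\textbf{Step 1 - The first $d-1$ coordinates.}
Let $a_1,\dots,a_m$ be the roots of $W(x',\cdot)$, with multiplicity, and expand
\begin{equation}\label{eq:differences}
\prod_{i,j=1}^m\big(\zeta-(a_i-a_j)\big)=\sum_{k\in J}q_k(x')\,\zeta^k .
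\end{equation}
The $q_k$ are symmetric polynomials in the roots, hence germs on $\C^{d-1}$. We let $J$ index only the nonzero ones. The induction hypothesis, applied to these germs and to $p'$, gives $\beta:\D\to\C^{d-1}$ with $\beta(0)=p'+O(t)$, $\diam\beta(\D)=O(t^c)$, and every $q_k\circ\beta$ homogeneous.

\medskip\noindent\textbf{Step 2 - The roots above $\beta$.}
Let $\nu=\min J$. Since $q_\nu\circ\beta$ has no zeros, for every $s\in\D$ exactly $\nu$ ordered pairs of roots of $W(\beta(s),\cdot)$ coincide. Roots vary continuously, so a multiple root cannot split as $s$ moves: this would lower the number of coinciding pairs. A root of constant multiplicity $l$ is a simple root of $\partial_z^{l-1}W$, and so it is locally holomorphic in $s$ by the implicit function theorem. As $\D$ is simply connected,
\[
W(\beta(s),z)=\prod_{j=1}^m\big(z-a_j(s)\big),
\]
where the $a_j$ are holomorphic on $\D$, and any two are either identical or nowhere equal. Each $W_h(\beta(s),z)$ is a monic divisor of this polynomial over the field of meromorphic functions on $\D$, so it is a product of some of the factors. Pass to a subsequence on which these subfamilies, and the pairs $(i,j)$ with $a_i\equiv a_j$, do not depend on $n$. By \eqref{eq:differences} and Lemma~\ref{lem:closure}(ii), along a further subsequence,
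\begin{equation}\label{eq:homdiff}
\text{each }a_i-a_j\text{ is either identically zero or homogeneous.}
\end{equation}

The roots also move very little. They are bounded, and the coefficients of $W$ are Lipschitz near $0$, so
\[
\prod_{i=1}^m\big(a_j(s)-a_i(0)\big)=W\big(\beta(0),a_j(s)\big)-W\big(\beta(s),a_j(s)\big)=O(t^c).
\]
Thus the connected set $a_j(\D)$ is covered by $m$ discs of radius $O(t^{c/m})$. Hence $\diam a_j(\D)=O(t^{c/m})$.

\medskip\noindent\textbf{Step 3 - Following the nearest root.}
An open disc of radius $t$ contains at most one of the $m+1$ points $p_d,\,p_d+2t,\dots,p_d+2mt$. So one of these points, say $z_0$, is at distance at least $t$ from every $a_j(0)$. After passing to a subsequence and relabeling, $a_1(0)$ is a root nearest to $z_0$. Put $\rho=z_0-a_1(0)$. Since $t\le|\rho|=O(1)$, along a subsequence $\rho$ has an order $w\in[0,1]$. Define
\[
\boxed{\ \gamma(s)=\big(\beta(s),\ a_1(s)+\rho\,e^{ws}\big).\ }
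\]
Then $\gamma(0)=(\beta(0),z_0)=p+O(t)$. The term $\rho e^{ws}$ is constant in $s$ if $w=0$, and is $O(t^{w/2})$ if $w>0$. Together with Step~2, this gives $\diam\gamma(\D)=O(t^{c'})$ for some $c'>0$.

Finally, each $W_h\circ\gamma$ is a product of factors
\[
\gamma_d(s)-a_j(s)=\rho\,e^{ws}+\big(a_1(s)-a_j(s)\big).
\]
The first summand is homogeneous, and the second is zero or homogeneous by \eqref{eq:homdiff}. By the choice of the nearest root, $|\rho|\le|\gamma_d(0)-a_j(0)|$. Lemma~\ref{lem:closure}(i) now shows that every factor is homogeneous, and hence so is $W_h\circ\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Suppose that no $\theta$ works. Then there is a subsequence $(p_n)$ of $(x^k)$ with $\|\nabla h(p_n)\|<h(p_n)^{1-1/n}$. After a further extraction and a translation, and omitting the index, we have
\[
p\to0,\qquad r:=h(p)\in(0,1),\qquad r\to0,\qquad \|\nabla h(p)\|\le r^{1-o(1)} .
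\]
The Taylor series of $h$ at $0$ defines a germ on $\C^d$, which is nonzero because $h(p)>0$. Apply Proposition~\ref{prop:discs} to this germ, with $t=r^2$. Since $h$ and its complex gradient are Lipschitz near $0$,
\[
h(\gamma(0))=r+O(r^2),\qquad \|\nabla h(\gamma(0))\|\le r^{1-o(1)} .
\]
In particular $h(\gamma(0))$ has order $1/2$. By homogeneity, $h(\gamma(s))/r\to e^{s/2}$ uniformly on $\D$, and therefore $(h\circ\gamma)'(0)/r\to1/2$. On the other hand, Cauchy's estimate for $\gamma-\gamma(0)$ gives $\|\gamma'(0)\|=O(r^{2c})$, so
\[
\frac{|(h\circ\gamma)'(0)|}{r}\le\frac{\|\nabla h(\gamma(0))\|\,\|\gamma'(0)\|}{r}\le r^{2c-o(1)}\longrightarrow0 .
\]
This is a contradiction.
\end{proof}

\end{document}
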